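# On Sharp Variance Expansion of Plug-in Predictive Densities under α-divergence Loss

Claude

*Autonomous unpublished manuscript*

**Summary**

The density of $Y\sim N_d(\theta,\sigma_Y^2I_d)$ is to be estimated from $X\sim N_d(\theta,\sigma_X^2I_d)$ under $\alpha$-divergence loss. L'Moudden and Marchand (2018) gave a sufficient condition for a plug-in density to be improved by expanding its variance. We replace their cut-off point by a sharp one, which always more than doubles the range of expansions and can enlarge it by a factor exponential in $d$. For positive-part James–Stein estimators, soft thresholding and blockwise combinations, we prove that the origin is least favourable and obtain a necessary and sufficient condition. Letting the expansion depend on the data removes their positivity hypothesis: every non-degenerate plug-in density is dominated, on every parameter space. We also obtain results on simultaneous dominance with respect to the loss.

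## 1. Introduction

Let $X\sim N_d(\theta,\sigma_X^2I_d)$ and $Y\sim N_d(\theta,\sigma_Y^2I_d)$ be independent, with known variances and $\theta\in C\subset\mathbb R^d$. For $-1\le\alpha<1$, write
$$
a=\frac{1-\alpha}2,\qquad b=\frac{1+\alpha}2,\qquad \lambda=\frac{ab}2=\frac{1-\alpha^2}8,\qquad r=\frac{\sigma_X^2}{\sigma_Y^2}.
$$
An estimate $\hat q(\cdot\,;X)$ of the density $q_\theta$ of $Y$ incurs the loss
$$
L_\alpha(\theta,\hat q)=\frac1{ab}\Big(1-\int\hat q^{\,b}q_\theta^{\,a}\Big)\quad(|\alpha|<1),\qquad
L_{-1}(\theta,\hat q)=\int q_\theta\log\frac{q_\theta}{\hat q},
$$
and has risk $R_\alpha(\theta,\hat q)=\mathbb E_\theta L_\alpha(\theta,\hat q)$. For an estimator $\hat\theta$, set
$$
q_{\hat\theta,c}\sim N_d(\hat\theta(X),c^2\sigma_Y^2I_d),\qquad Z=\frac{\|\hat\theta(X)-\theta\|^2}{\sigma_Y^2}.
$$
The plug-in density is $q_{\hat\theta,1}$. We call $\hat\theta$ non-degenerate if it is not almost everywhere constant. In statements about Kullback–Leibler loss $L_{-1}$, we assume that $\mathbb E_\theta Z<\infty$ on $C$.

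Our starting point is the main result (Theorem 3) of L'Moudden and Marchand (2018), hereafter LM. For $|\alpha|<1$, it assumes that
$$
\epsilon=\inf_{\theta\in C}\mathbb E_\theta(Ze^{-\lambda Z})>0,
$$
and concludes that $q_{\hat\theta,c}$ dominates $q_{\hat\theta,1}$ for $1<c^2\le k$, where $k>1$ solves
$$
T(k)=\epsilon,\qquad T(v)=\frac{d(v-1)(av+b)}{av}. \tag{1}
$$
As LM point out, this condition is only sufficient, and they could locate the true cut-off for their James–Stein example only numerically. We improve their theorem in three respects.

1. We enlarge the range to $1<c^2<K$, where $K-1>2(k-1)$. No general result using the same information on $\hat\theta$ can do better (Theorem 2).
2. We determine all dominating expansions for positive-part James–Stein estimators, throughout their minimax range, and for thresholding estimators. This holds for all $d$, $r$ and $|\alpha|<1$ (Theorem 1).
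3. We dispense with the hypothesis $\epsilon>0$ by means of a data-dependent expansion, and thereby identify all admissible plug-in densities (Theorem 3).

For Kullback–Leibler loss, the exact cut-off is due to Fourdrinier et al. (2011), and it is the case $\alpha=-1$ of Theorem 2. For that loss and $C=\mathbb R^d$, inadmissibility of plug-in densities can also be deduced from the complete class theorem of Brown, George and Xu (2008). Scale expansion was studied under integrated $L^1$ and $L^2$ losses by Kubokawa, Marchand and Strawderman (2014), and with additional information by Marchand and Sadeghkhani (2018). Under $\alpha$-divergence, Corcuera and Giummolè (1999) improve on plug-in densities asymptotically, while Ghosh, Mergel and Datta (2008) and Maruyama, Matsuda and Ohnishi (2019) improve on the best equivariant density. Okudo and Komaki (2022) use data-dependent variances under Kullback–Leibler loss. We know of no earlier sharpening of (1) for $|\alpha|<1$.

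Section 2 opens with the case $\hat\theta(X)=X$ and a criterion for comparing risks. Subsection 2.1 treats shrinkage and thresholding estimators, and Subsections 2.2 and 2.3 treat general estimators. Subsection 2.4 concerns simultaneous dominance, and Subsection 2.5 gives an example. The longest proof is in the Appendix.

## 2. Main results

For $u\ge0$, define
$$
\Lambda_\theta(u)=\mathbb E_\theta e^{-uZ},\qquad m_\theta(u)=\frac{\mathbb E_\theta(Ze^{-uZ})}{\Lambda_\theta(u)}.
$$
Thus $m_\theta(u)$ is the mean of $Z$ under an exponentially tilted law, and $-m_\theta'(u)$ is the corresponding variance. Hence $m_\theta$ is non-increasing, and it is strictly decreasing unless $Z$ is almost surely constant.

The case $\hat\theta(X)=X$ shows what (1) loses. Here $Z\sim r\chi_d^2$, and $T(v)\ge d(v-1)$ gives
$$
k-1\le \epsilon/d=r(1+2r\lambda)^{-d/2-1}.
$$
This is exponentially small in $d$, although the true cut-off does not depend on $d$ (LM, Remark 2). The tilted mean $m_\theta(\lambda)=dr/(1+2r\lambda)$ does not decay in this way, and we shall compare it with
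$$
\Psi_\alpha(s)=\frac{d(as+b)}{a^2b(s-1)}\log\frac{as+b}{s^a}\quad(|\alpha|<1),\qquad
\Psi_{-1}(s)=d\Big(\frac{s\log s}{s-1}-1\Big),
$$
for $s>1$. We also use
$$
p(v)=\frac1{av+b},\qquad A(v)=\{v^ap(v)\}^{d/2},\qquad \omega_s(v)=\frac{a\,p(v)^2}{1-p(s)}.
$$
Since $p'=-ap^2$, the function $\omega_s$ is a probability density on $(1,s)$.

**Lemma 1.** *Let $-1\le\alpha<1$ and $s=c^2>1$.*

**(a)** *Whatever the distribution of $X$, the difference $R_\alpha(\theta,q_{\hat\theta,1})-R_\alpha(\theta,q_{\hat\theta,c})$ has the sign of*
$$
\Delta_\theta(s)=\int_1^s m_\theta(\lambda p(v))\,\omega_s(v)\,dv-\Psi_\alpha(s). \tag{2}
$$
*The integral is the average of $m_\theta$ over $[\lambda p(s),\lambda]$, read as $m_\theta(0)$ if $\lambda=0$. Moreover, $\Psi_\alpha(s)=\int_1^sT(v)\omega_s(v)\,dv$.*

**(b)** *The function $\Psi_\alpha$ is an increasing bijection from $(1,\infty)$ onto $(0,\infty)$. It is strictly increasing in $\alpha$, and $\Psi_\alpha(s)<T\big(\frac{1+s}2\big)$.*

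**Proof.** **(a)** For $|\alpha|<1$, a Gaussian integral (Ghosh, Mergel and Datta, 2008; LM, Lemma 1) gives
$$
R_\alpha(\theta,q_{\hat\theta,c})=\frac{1-A(s)\Lambda_\theta(\lambda p(s))}{ab}. \tag{3}
$$
As in LM, we differentiate with respect to the expansion. This gives
$$
(\log A)'=-\lambda ap^2\,T,\qquad \{\log\Lambda_\theta(\lambda p)\}'=\lambda ap^2\,m_\theta(\lambda p).
$$
Integrate over $(1,s)$ and divide by $\lambda\{1-p(s)\}$. Both claims follow, because $\Psi_\alpha(s)=-\log A(s)/[\lambda\{1-p(s)\}]$.

For $\alpha=-1$, the loss is $\frac d2(\log s+s^{-1}-1)+Z/(2s)$. The risk difference is therefore $\frac12(1-s^{-1})\{\mathbb E_\theta Z-\Psi_{-1}(s)\}$, and the integral formula for $\Psi_{-1}$ is immediate.

**(b)** The function $T(v)=(d/a)(av+b-a-b/v)$ is concave and strictly increasing, with $T(1)=0$. Its weighted average $\Psi_\alpha(s)$ therefore increases strictly from $0$, and the closed form shows that it is unbounded. Since $\omega_s$ is strictly decreasing, its mean is less than $(1+s)/2$, and Jensen's inequality gives the stated bound. Finally,
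$$
\Psi_\alpha(s)=\frac d{s-1}\int_1^s\frac{s-1+1/a}{1+a(v-1)}\,\frac{v-1}v\,dv
$$
is strictly decreasing in $a$. ∎

We write $K_\alpha=\Psi_\alpha^{-1}$ from now on.

### 2.1. Case of positive-part James–Stein and thresholding estimators

Split the coordinates into blocks. Estimate each block of $\theta$, of dimension $d_j$, from the corresponding block $x$ of $X$ by one of the following rules:

- **(i)** $(1-\nu\sigma_X^2/\|x\|^2)_+\,x$, with $0<\nu\le2(d_j-2)$;
- **(ii)** $(1-\nu\sigma_X/\|x\|)_+\,x$, with $\nu>0$;
- **(iii)** $\gamma x$, with $0<\gamma\le1$;
- **(iv)** $\max\{x,0\}$, with $d_j=1$.

The rules and constants may vary from block to block. This class includes the positive-part James–Stein estimators, coordinatewise and group soft thresholding, and the maximum likelihood estimator on an orthant. The main step is the following lemma.

**Lemma 2.** *For a single block and each of the rules (i)–(iv):*

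**(a)** *$m_\theta(u)\ge m_0(u)$ for all $\theta$ and all $u\ge0$, with strict inequality for $\theta\ne0$ unless the rule is the identity;*

**(b)** *$u\,m_0(u)$ is non-decreasing on $0\le u\le1/(8r)$.*

**Proof.** See the Appendix.

In the terminology of Shaked and Wong (1997), part (a) says that $Z$ is smallest at $\theta=0$ in the Laplace transform ratio order.

**Theorem 1.** *Let $\hat\theta$ be a blockwise estimator as above, and suppose that $0\in C$, $|\alpha|<1$ and $c>1$.*

**(a)** *We have $R_\alpha(\theta,q_{\hat\theta,c})\le R_\alpha(\theta,q_{\hat\theta,1})$ for all $\theta\in C$ if and only if*
$$
A(c^2)\,\Lambda_0(\lambda p(c^2))\ \ge\ \Lambda_0(\lambda). \tag{4}
$$
*If (4) is strict, the improvement is strict at every $\theta$. If equality holds in (4), it is strict at every $\theta$ having a non-zero block whose rule is not the identity.*

**(b)** *If $(1-\alpha^2)r\le1$, equality holds in (4) for exactly one value $c^2=k^*>1$, and (4) is equivalent to $c^2\le k^*$.*

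**Proof.** **(a)** By independence, $\Lambda_\theta$ is a product over the blocks, and $m_\theta$ is a sum. Lemma 2(a) and (2) then give $\Delta_\theta(c^2)\ge\Delta_0(c^2)$, with the stated strictness. By (3), condition (4) says that the expansion does not increase the risk at $0$, that is, $\Delta_0(c^2)\ge0$.

**(b)** By Lemma 1(a), $\Delta_0(s)$ has the sign of
$$
\int_1^sp(v)J(v)\,dv,\qquad J(v)=a\,p(v)\,m_0(\lambda p(v))-d\,\frac{v-1}v. \tag{5}
$$
Since $\lambda\le1/(8r)$, Lemma 2(b) shows that $J$ is strictly decreasing. Also $J(1)>0$, and $\Delta_0(s)\le\mathbb E_0Z-\Psi_\alpha(s)<0$ for large $s$. The integral in (5) therefore increases from $0$, then decreases, and vanishes exactly once on $(1,\infty)$. ∎

**Remark 1.** Condition (4) requires only one-dimensional integrals. For a single block with rule (i),
$$
\Lambda_0(u)=\mathbb E\exp\{-ur(W-\nu)_+^2/W\},\qquad W\sim\chi_d^2 .
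$$

**Remark 2.** Single blocks with rules (iii) and (iv) are the subject of Theorems 1 and 2 of LM. For rule (iv), $\Lambda_0(u)=\frac12\{1+(1+2ru)^{-1/2}\}$. Take $\alpha=-0.9$ and $2r\lambda=10^6$. The ratio of the left side of (4) to its right side exceeds $1$ for $c$ close to $1$, is about $0.97$ at $c^2=10$, and is about $1.34$ at $c^2=10^7$. The dominating expansions thus need not form an interval. Some restriction is needed in part (b), and also in Theorem 2 of LM.

### 2.2. General $\hat\theta(X)$

We now turn to the sharp form of LM's theorem.

**Theorem 2.** *Let $-1\le\alpha<1$, let $\hat\theta$ and $C$ be arbitrary, and set*
$$
m=\inf_{\theta\in C}\frac{\mathbb E_\theta(Ze^{-\lambda Z})}{\mathbb E_\theta(e^{-\lambda Z})}.
$$

**(a)** *If $m>0$ and $1<c^2<K_\alpha(m)$, then $q_{\hat\theta,c}$ has smaller risk than $q_{\hat\theta,1}$ at every $\theta\in C$. At $c^2=K_\alpha(m)$, its risk is nowhere larger. Conversely, dominance with $c>1$ requires $\Psi_\alpha(c^2)\le\inf_C\mathbb E_\theta Z$.*

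**(b)** *Suppose that $|\alpha|<1$ and $\epsilon>0$, and let $z_\epsilon$ be the smallest solution of $ze^{-\lambda z}=\epsilon$. With $k$ as in (1),*
$$
K_\alpha(m)\ \ge\ K_\alpha(z_\epsilon)\ >\ 1+2(k-1).
$$

**(c)** *Both cut-off points are sharp. Let $|\alpha|<1$, $C=\mathbb R^d$, $z>0$ and $c^2>K_\alpha(z)$. There exist $r>0$ and a non-degenerate $\hat\theta$ with $m=z$ such that $q_{\hat\theta,c}$ has larger risk than $q_{\hat\theta,1}$ at every $\theta$. If $z<1/\lambda$, the same holds with $z_\epsilon=z$ in place of $m=z$.*

**Proof.** **(a)** Since $m_\theta$ is non-increasing, the integral in (2) lies between $m_\theta(\lambda)\ge m$ and $m_\theta(0)=\mathbb E_\theta Z$.

**(b)** Under the law tilted by $e^{-\lambda Z}$, the variable $e^{\lambda Z}$ has mean $1/\Lambda_\theta(\lambda)$. Jensen's inequality gives $\Lambda_\theta(\lambda)\le e^{-\lambda m_\theta(\lambda)}$, so
$$
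\epsilon\le m_\theta(\lambda)\Lambda_\theta(\lambda)\le m_\theta(\lambda)\,e^{-\lambda m_\theta(\lambda)}\qquad(\theta\in C).
$$
Hence $z_\epsilon$ exists and $m\ge z_\epsilon>\epsilon$. By Lemma 1(b), $\Psi_\alpha(2k-1)<T(k)=\epsilon<z_\epsilon$.

**(c)** Take $\hat\theta(X)=X+\sigma_Yh$ with $h\in\mathbb R^d$. For all $\theta$,
$$
\Lambda_\theta(u)=\frac{\exp\{-u\|h\|^2/(1+2ru)\}}{(1+2ru)^{d/2}},\qquad
m_\theta(u)=\frac{dr}{1+2ru}+\frac{\|h\|^2}{(1+2ru)^2}.
$$
As $r\to0$, we have $m\to\|h\|^2$ and $\epsilon\to\|h\|^2e^{-\lambda\|h\|^2}$. The second limit is strictly increasing in $\|h\|^2<1/\lambda$. For small $r$, the intermediate value theorem thus provides $h=h_r$ with $\|h_r\|^2\to z$ and with $m=z$, or alternatively $z_\epsilon=z$. Then $\mathbb E_\theta Z=dr+\|h_r\|^2\to z<\Psi_\alpha(c^2)$. Hence $\Delta_\theta(c^2)<0$ for all $\theta$ once $r$ is small. ∎

**Remark 3.** The cut-off $k$ is a function of $(d,\alpha,\epsilon)$, and part (c) identifies $K_\alpha(z_\epsilon)$ as the best function of these quantities. Passing from $\epsilon$ to $m$ can gain much more. For $\hat\theta(X)=X$, the value $K_\alpha(m)$ is free of $d$, so $\{K_\alpha(m)-1\}/(k-1)$ grows exponentially with $d$. At $\alpha=-1$, the two bounds in part (a) coincide and give the cut-off of Fourdrinier et al. (2011).

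To ensure that $\epsilon>0$, part (b) of LM's theorem asks for upper and lower bounds on $\mathbb E_\theta Z$ and an upper bound on $\mathbb E_\theta Z^2$. For bounded $C$, non-degeneracy suffices by compactness, as they observe. For unbounded connected $C$, it is enough that the maximum risk of the plug-in density be less than the trivial bound $1/(ab)$. The proof is a two-point argument of the type used by Brown and Low (1996).

**Lemma 3.** *Let $|\alpha|<1$, and let $C$ be unbounded and connected. Suppose that $R_\alpha(\theta,q_{\hat\theta,1})\le(1-2\delta)/(ab)$ on $C$ for some $\delta>0$, and set $z_0=\lambda^{-1}\log(1/\delta)$. Then*
$$
\epsilon\ge z_0\,\delta^{11}e^{-4z_0/r}>0.
$$
*In particular, this holds with $2\delta=e^{-\lambda b_1}$ if $\mathbb E_\theta Z\le b_1$ on $C$.*

**Proof.** By (3), $2\delta\le\Lambda_\theta(\lambda)\le P_\theta(Z\le z_0)+\delta$ on $C$. Given $\theta\in C$, choose $\theta'\in C$ with $\|\theta'-\theta\|=2\sigma_Y\sqrt{z_0}$, and let $E=\{\|\hat\theta(X)-\theta'\|\le\sigma_Y\sqrt{z_0}\}$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
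$$
\delta^2\le P_{\theta'}(E)^2\le P_\theta(E)\,e^{4z_0/r}.
$$
On $E$, the error at $\theta$ satisfies $z_0\le Z\le9z_0$, so $Ze^{-\lambda Z}\ge z_0\delta^9$. This proves the bound. The last claim follows from (3) and Jensen's inequality. ∎

### 2.3. Data-dependent expansions

Constant expansions do require a hypothesis beyond non-degeneracy. Let $C=\mathbb R^d$ and $|\alpha|<1$, and let $\hat\theta$ round each coordinate of $X$ to the nearest perfect square. Along $\theta=(j^2,\dots,j^2)$ we have $P_\theta(Z=0)\to1$, so the plug-in risk tends to $0$. By (3), the risk of $q_{\hat\theta,c}$ is at least $\{1-A(c^2)\}/(ab)>0$ for every $c\ne1$.

The remedy is to expand on only part of the sample space and to argue conditionally, in the spirit of Brewster and Zidek (1974). If $\hat\theta$ is non-degenerate, then for some $N$ it is not almost everywhere constant on $B=\{x:\|\hat\theta(x)\|\le N\}$. Fix such an $N$, and define
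$$
m_B=\inf_{\theta\in\mathbb R^d}\frac{\mathbb E_\theta(Ze^{-Z/8}\mid X\in B)}{\mathbb E_\theta(e^{-Z/8}\mid X\in B)},\qquad
q^B_{\hat\theta,c}=\begin{cases}q_{\hat\theta,c}&\text{if }X\in B,\\ q_{\hat\theta,1}&\text{if }X\notin B.\end{cases}
$$

**Theorem 3.** *Let $C\subset\mathbb R^d$ be non-empty.*

**(a)** *For every non-degenerate $\hat\theta$, we have $m_B>0$. If $-1\le\alpha_0<1$ and $1<c^2<K_{\alpha_0}(m_B)$, then*
$$
R_\alpha(\theta,q^B_{\hat\theta,c})<R_\alpha(\theta,q_{\hat\theta,1})\qquad\text{for all }\theta\in C\text{ and all }\alpha\in[-1,\alpha_0].
$$

**(b)** *For $|\alpha|<1$, the plug-in density $q_{\hat\theta,1}$ is admissible if and only if $\hat\theta$ is almost everywhere equal to a constant in the closure of $C$.*

**Proof.** **(a)** The ratio defining $m_B$ is continuous in $\theta$, by dominated convergence. It is positive because $\hat\theta$ is not almost everywhere constant on $B$. It is also at least $(\|\theta\|-N)_+^2/\sigma_Y^2$. Hence $m_B>0$.

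The risk difference equals $P_\theta(X\in B)$ times the risk difference between $q_{\hat\theta,1}$ and $q_{\hat\theta,c}$ conditional on $X\in B$. Apply Lemma 1 to this conditional law. Since $\lambda\le1/8$, the integral in (2) is at least $m_B$, and $m_B>\Psi_{\alpha_0}(c^2)\ge\Psi_\alpha(c^2)$.

**(b)** By part (a), it remains to consider $\hat\theta\equiv\theta_0$. If $\theta_0$ is outside the closure of $C$, then $m>0$ and Theorem 2 gives inadmissibility.

Otherwise, take $\theta_j\in C$ with $\theta_j\to\theta_0$. If $\hat q$ is at least as good as $q_{\hat\theta,1}$ on $C$, then $R_\alpha(\theta_j,\hat q)\to0$. The loss equals $(ab)^{-1}\int(b\hat q+aq_\theta-\hat q^{\,b}q_\theta^{\,a})$, and this integrand is non-negative and continuous in $\theta$. Fatou's lemma gives $R_\alpha(\theta_0,\hat q)=0$. Hence $\hat q=q_{\theta_0}$ almost everywhere, and $\hat q$ does not dominate. ∎

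### 2.4. Behaviour of the cut-off point and simultaneous dominance

For $\alpha_0\le0$, Corollary 1 of LM transfers dominance from $L_{\alpha_0}$ to smaller values of $\alpha$, but only within the range (1). The transfer in fact holds for every dominating expansion. Part (b) below also proves, for $r\le1$, the monotonicity of the exact cut-off that LM observed numerically for rules (iii) and (iv) in their Remarks 2 and 3.

**Theorem 4.**

**(a)** *Let $\hat\theta$ be arbitrary, $|\alpha_0|<1$ and $c>1$. If $q_{\hat\theta,c}$ dominates $q_{\hat\theta,1}$ under $L_{\alpha_0}$, it does so under $L_\alpha$ for all $\alpha\in[-1,-|\alpha_0|]$.*

**(b)** *In the setting of Theorem 1 with $r\le1$, the cut-off $k^*$ is strictly decreasing in $\alpha\in(-1,1)$.*

**Proof.** **(a)** On passing from $\alpha_0$ to $\alpha$, neither $\lambda$ nor $p(s)$ increases. Neither endpoint of $[\lambda p(s),\lambda]$ moves to the right, so the average of $m_\theta$ does not decrease. Since $\Psi_\alpha(s)\le\Psi_{\alpha_0}(s)$, the quantity $\Delta_\theta(s)$ does not decrease either.

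**(b)** Let $\tilde\alpha<\alpha$, and mark the corresponding quantities with a tilde. For $v\ge1$, put $x=ap(v)=1/(v-1+1/a)$. Then $\tilde x>x$, $\tilde b<b$ and $\tilde b\tilde x/2\le1/8$. The monotonicity of $m_0$ and Lemma 2(b) give
$$
x\,m_0(bx/2)\le x\,m_0(\tilde bx/2)\le\tilde x\,m_0(\tilde b\tilde x/2).
$$
Thus $\tilde J\ge J$ in (5). At $s=k^*(\alpha)$, we have $\int_1^spJ=0$. Both $J$ and $\tilde p/p$ are strictly decreasing, so Chebyshev's covariance inequality yields
$$
\int_1^s\tilde p\tilde J\ \ge\ \int_1^s(\tilde p/p)\,J\,p\ >\ 0.
$$
Hence $k^*(\tilde\alpha)>s$. ∎

### 2.5. Example

Consider Hellinger loss ($\alpha=0$) with $r=1$ and $C=\mathbb R^d$. Then
$$
\Psi_0(s)=4d\,\frac{s+1}{s-1}\log\frac{s+1}{2\sqrt s}.
$$
For the estimators below, Lemma 2 gives $m=m_0(1/8)$, so no search over $\theta$ is needed. The entries are rounded numerical values, and the upper bounds on $k$ use $\epsilon\le\mathbb E_0(Ze^{-Z/8})$.

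| $\hat\theta(X)$ | $d$ | $k$ in (1) | $K_0(m)$ | exact $k^*$ |
|---|---|---|---|---|
| $X$ | 3 | 1.33 | 2.18 | 2.25 |
| $X$ | 50 | 1.002 | 2.18 | 2.25 |
| $(\max\{X_i,0\})_{i\le d}$ | 50 | ≤ 1.013 | 1.46 | 1.47 |
| rule (i), $\nu=1$ | 3 | ≤ 1.18 | 1.47 | 1.49 |

The last row is Example 2 of LM. Theorem 1 proves that its dominating expansions form an interval, and the root of (4) agrees with their numerical value $1.4883$. They report $k\approx1.22$, based on $\epsilon\approx1.20$. Our quadrature gives the smaller value $\mathbb E_0(Ze^{-Z/8})\approx0.98$, together with $m\approx1.17$.

## 3. Concluding remarks

Under $\alpha$-divergence loss, the tilted mean squared error governs how far the variance of a plug-in density can be expanded. It yields a sharp general cut-off, and an exact condition whenever a single parameter value minimizes it at all relevant tilts. Its conditional version shows that no non-degenerate plug-in density is admissible.

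The cut-off in Theorem 2 is optimal over the class of estimators, but it need not be exact for a particular one. We have not found least favourable points for the untruncated James–Stein estimator or for projections onto general cones. Nor do we claim that the dominating densities are themselves admissible.

## 4. Appendix

Rescale so that $\sigma_X=1$, and let $d$ denote the dimension of the block. Put $D=\|\hat\theta(X)-\theta\|^2$ and $t=2ru$. Then $m_\theta(u)=rM_\theta(t)$, where
$$
M_\theta(t)=\frac{\mathbb E_\theta(De^{-tD/2})}{\mathbb E_\theta(e^{-tD/2})}.
$$

### Proof of part (a) of Lemma 2

For rule (iii), the claim follows from
$$
M_\theta(t)=\frac{d\gamma^2}{1+t\gamma^2}+\frac{(1-\gamma)^2\|\theta\|^2}{(1+t\gamma^2)^2}. \tag{6}
$$

For rule (iv), $D$ has the law of $D_\theta=\max\{\xi,-\theta\}^2$ with $\xi\sim N(0,1)$. Let $g(z)=\{z-M_0(t)\}e^{-tz/2}$, so that $\mathbb Eg(D_0)=0$. We need $\mathbb Eg(D_\theta)>0$ for $\theta\ne0$.

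- If $\theta>0$, then $D_\theta$ and $D_0$ differ only on $\{\xi<0\}$, where $g(D_\theta)>g(0)=g(D_0)$.
- If $\theta<0$, then $D_\theta=\max\{D_0,\theta^2\}$. The claim is immediate when $\theta^2\ge M_0(t)$. Otherwise it holds because $g$ is strictly increasing on $[0,M_0(t)]$.

For rules (i) and (ii), write $\hat\theta(x)=\psi(\rho)x/\rho$ with $\rho=\|x\|$. The function $\psi$ vanishes on $[0,\rho_0]$, where $\rho_0=\sqrt\nu$ for (i) and $\rho_0=\nu$ for (ii). Beyond $\rho_0$, it equals $\rho-\nu/\rho$ and $\rho-\nu$ respectively. Fix $t\ge0$. Primes denote derivatives in $\rho$.

**(I) A mixture representation.** For $n=0,2,4,\dots$, set
$$
y=\rho+t\psi,\qquad f_n=\rho^{d-1}y^ne^{-(\rho^2+t\psi^2)/2},
$$
and let $\mathsf E_n$ denote expectation under the density proportional to $f_n$ on $(0,\infty)$. For $\xi$ uniform on the unit sphere,
$$
\mathbb E\,e^{y\langle\theta,\xi\rangle}=\sum_{n\text{ even}}\mu_n\|\theta\|^ny^n,\qquad \mu_0=1,\quad \mu_{n-2}=n(n+d-2)\mu_n .
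$$
In polar coordinates $x=\rho\xi$, we have $D=\psi^2-2\psi\langle\theta,\xi\rangle+\|\theta\|^2$ and
$$
\|x-\theta\|^2+tD=\rho^2+t\psi^2+(1+t)\|\theta\|^2-2y\langle\theta,\xi\rangle .
$$
The series and its derivative in $y$ therefore give
$$
M_\theta(t)=\frac{\sum_n\mu_n\|\theta\|^n\int(\psi^2-2n\psi/y+\|\theta\|^2)f_n}{\sum_n\mu_n\|\theta\|^n\int f_n}.
$$
Each of the three series in the numerator has terms of one sign and a finite sum. Shifting the index in the third, by the recursion for $\mu_n$, we obtain
$$
M_\theta(t)=\sum_n\pi_n\,\mathsf E_nQ_n,\qquad Q_n=S_n^2+\frac{n(d-2)}{y^2},\qquad S_n=\psi-\frac ny,
$$
with probabilities $\pi_n\propto\mu_n\|\theta\|^n\int f_n$. Since $M_0(t)=\mathsf E_0Q_0$, it suffices to prove that
$$
\mathsf E_nQ_n>\mathsf E_0Q_0\qquad(n=2,4,\dots). \tag{7}
$$

**(II) Integration by parts.** We use a tilted version of the device of Stein (1981). With $\ell=(d-1)/\rho-\rho+\psi$, we have $f_n'/f_n=\ell-y'S_n$. Let $\kappa=1/\{(1+t)y'(\rho_0+)\}\in(0,1]$, and define the continuous function
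$$
G=\kappa\rho\quad(\rho\le\rho_0),\qquad G=\frac{\rho-\psi}{(1+t)y'}\quad(\rho>\rho_0).
$$
Put $H_n=S_n/y'-G=H_0-n/(yy')$. For $\rho\ne\rho_0$,
$$
Q_n+\frac{(H_nf_n)'}{f_n}=H_n'+H_n\ell+Gy'S_n+\frac{n(d-2)}{y^2}=U+nV,
$$
where
$$
U=H_0'+H_0\ell+Gy'\psi,\qquad V=\frac{d-1}{y^2}+\frac{y''}{y\,y'^2}-\frac{\ell}{yy'}-\frac{Gy'}y .
$$
The product $H_nf_n$ vanishes at $\infty$. It also vanishes at $0$, where it is $O(\rho^d)$ for $n=0$ and $O(\rho^{n+d-2})$ for $n\ge2$. The integral of $(H_nf_n)'$ over $(0,\rho_0)\cup(\rho_0,\infty)$ is therefore
$$
\{H_n(\rho_0-)-H_n(\rho_0+)\}f_n(\rho_0)=-\frac n{\rho_0}\Big(1-\frac1{y'(\rho_0+)}\Big)f_n(\rho_0)\le0 .
$$
Consequently,
$$
\mathsf E_nQ_n\ge\mathsf E_n(U+nV),\qquad \mathsf E_0Q_0=\mathsf E_0U. \tag{8}
$$

**(III) $U$ is non-decreasing and $V\ge0$.** On $(0,\rho_0)$ we have $y=\rho$, and for both rules
$$
U=\kappa(\rho^2-d),\qquad V=1-\kappa\ge0.
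$$

For rule (ii) and $\rho>\nu$, we have $y'=1+t$, $\kappa=(1+t)^{-2}$, $G=\kappa\nu$ and $\ell=(d-1)/\rho-\nu$. Hence
$$
U=\frac{d-(d-1)\nu/\rho}{1+t}+\frac{\nu^2-(d-1)\nu/\rho}{(1+t)^2},\qquad
V=\frac{d-1}y\Big(\frac1y-\frac1{(1+t)\rho}\Big)\ge0 .
$$
This $U$ is non-decreasing, and its jump at $\rho_0$ is $(1+t)^{-1}+(1+t)^{-2}>0$.

For rule (i) and $\rho>\sqrt\nu$, set $\beta=t/(1+t)$, $z=\nu/\rho^2$ and $\zeta=z/(1+\beta z)$. Then
$$
y=(1+t)\rho(1-\beta z),\qquad y'=(1+t)(1+\beta z),\qquad \frac{\rho y''}{y'}=-\frac{2\beta z}{1+\beta z},
$$
$$
\ell=\frac{d-1-\nu}\rho,\qquad H_0=\frac{\rho(1-2\zeta)}{1+t},\qquad \rho\zeta'=-2\zeta(1-\beta\zeta).
$$
Substituting, and using $z-\zeta=\beta z\zeta$, we find
$$
\begin{aligned}
(1+t)U&=(d-\nu)(1-2\zeta)+4\zeta(1-\beta\zeta)+\nu(1-z)\\
&=d-\{2(d-2)-\nu\}\zeta-\beta\zeta(4\zeta+\nu z).
\end{aligned}
$$
Both $z$ and $\zeta$ decrease in $\rho$, and $\nu\le2(d-2)$, so $U$ is non-decreasing. At $z=1$ we have $1-2\zeta=-1/(1+2t)$, and the first line gives
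$$
U(\rho_0+)=\kappa(\nu-d)+\frac4{(1+t)(1+\beta)^2}>U(\rho_0-).
$$
Finally,
$$
\begin{aligned}
\rho\,yy'\,V&=(d-1)\frac{1+\beta z}{1-\beta z}-\frac{2\beta z}{1+\beta z}-(d-1-\nu)-\nu(1+\beta z)\\
&=\beta z\Big\{\frac{2(d-1)}{1-\beta z}-\frac2{1+\beta z}-\nu\Big\}\ \ge\ \beta z\{2(d-2)-\nu\}\ \ge\ 0 .
\end{aligned}
$$

**(IV) Conclusion.** The function $U$ is bounded, non-decreasing and non-constant. For $n\ge2$, the ratio $f_n/f_0=y^n$ is strictly increasing. Hence $\mathsf E_nU>\mathsf E_0U$, and (7) follows from (8) and $V\ge0$. ∎

### Proof of part (b) of Lemma 2

We must show that $tM_0(t)$ is non-decreasing on $[0,1/4]$. For rule (iii), this is clear from (6).

For rules (i) and (ii) at $\theta=0$, we have $D=\psi^2$, and the tilted density of $\rho$ is proportional to $e^{-\Phi}$ with
$$
\Phi=\tfrac12(\rho^2+t\psi^2)-(d-1)\log\rho .
$$
The same holds for rule (iv), with $\rho=X\in\mathbb R$, $\psi=\max\{\rho,0\}$ and no logarithmic term. Under this tilted law,
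$$
\frac{d}{dt}\{tM_0(t)\}=\mathsf E\psi^2-\frac t2\operatorname{Var}(\psi^2).
$$

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}(h)\le\mathsf E(h'^2/\Phi'')$ for a square-integrable $C^1$ function $h$, when the density is proportional to $e^{-\Phi}$ on an interval and $\Phi''>0$. It extends by smoothing to our $\Phi$, which is $C^1$ and satisfies $\Phi''\ge1$, with at most one jump in $\Phi''$.

Take $h=\psi^2$, whose derivative vanishes wherever $\psi=0$. Where $\psi>0$, let $z=\nu/\rho^2$ for rule (i) and $z=0$ for rules (ii) and (iv). Then $\psi'=1+z$ and $\Phi''\ge1+t(1+3z^2)$, so
$$
\frac t2\operatorname{Var}(\psi^2)\le\mathsf E\Big[\psi^2\,\frac{2t(1+z)^2}{1+t(1+3z^2)}\Big].
$$
The fraction is at most $1$ exactly when $t(1+4z-z^2)\le1$. This holds for $0\le z\le1$ and $t\le1/4$. ∎
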